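# On Running Stratified Gradient Descent in Polylogarithmically Many MapReduce Jobs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stratified gradient descent, the basis of the DSGD algorithm, stores one parameter vector and works on one stratum of the data in each MapReduce job. If the strata have different minimizers, each job pulls the iterate away from the solution. The usual remedies are vanishing step sizes, which cost polynomially many jobs, and additional stored vectors. We show that neither is needed when step sizes may be negative. For a strongly convex loss whose stratum gradients are analytic and bounded around a ball containing the solution and the starting point, a predetermined schedule reaches error $\varepsilon$ in $\mathrm{polylog}(1/\varepsilon)$ jobs. In general each job takes about $1/\varepsilon$ local steps, but for least squares with orthogonal rows in each stratum, one scan per job suffices. In contrast, there is a least-squares problem on which every schedule of nonnegative, stable steps needs $\Omega(\varepsilon^{-1/2})$ jobs.

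The main tool is a new product formula. For bounded operators, $e^{H_1+\cdots+H_q}$ is approximated to within $\varepsilon$ by a product of $q\cdot\mathrm{polylog}(1/\varepsilon)$ exponentials $e^{tH_s}$, with real coefficients that do not depend on the operators or their dimension. The best earlier bound known to us has $\exp(O(\sqrt{\log(1/\varepsilon)}))$ in place of the polylogarithm. Our exponents are large, so the results concern complexity rather than practical speed.

## 1. INTRODUCTION

Fitting a model to a massive dataset on a MapReduce platform is expensive mainly because of the number of jobs. Each job must be launched and must scan its input, whereas extra arithmetic on data already loaded is comparatively cheap. The distributed stochastic gradient descent (DSGD) method of Gemulla et al. [1] is designed for this setting. It divides the loss into *strata*, each of which can be processed in parallel, and runs a sequence of *sub-epochs*, each devoted to one stratum.

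The current work is motivated by the use of DSGD for spline interpolation in Splash [2]. There, a sub-epoch is a map-only job, convergence is studied for regenerative sequences of strata, and the step sizes are tuned heuristically. That paper compares algorithms by their numbers of scans and proposes an extension to other sparse systems. It leaves open how few sub-epochs the best choice of strata and step sizes can achieve. Interpolation is a favorable case, because one vector minimizes all stratum losses at once. In smoothing, regression and most other applications the strata disagree, and this is the case that we study.

A large literature treats this disagreement. Kaczmarz's method approaches a least-squares solution as its relaxation parameter tends to zero [3]. For shuffled SGD with a constant step size, no choice of permutations gives a worst-case distance to the solution of smaller order than the reciprocal of the number of epochs [4, 5]. Variance reduction [6] and the extended Kaczmarz method [7] converge linearly, but they store additional vectors, as does extrapolation across separate runs [8]. Long steps accelerate full gradient descent [9], and negative steps make gradient descent-ascent converge [10], but these results do not concern disagreeing strata.

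A key observation, made for minibatches in [11, 12], is that stratified descent is a splitting method for the gradient flow of the total loss. Splitting methods of order above two require negative time steps [13, 14]. The standard constructions of order $p$ use exponentially many factors in $p$ [14, 15], and optimizing the order gives error $\varepsilon$ with $\exp(O(\sqrt{\log(1/\varepsilon)}))$ factors [16]. Polylogarithmic cost is known for *linear combinations* of products [17, 18]. Forming such combinations requires additional memory, which stratified descent does not have.

In this paper, we show that a single product suffices.

- **Product formulas (Theorem 3.1).** If $\sum_s\|H_s\|\le1$, then $O(q\log^{203}(1/\varepsilon))$ exponentials $e^{tH_s}$ with real $t$ approximate $\exp(\sum_sH_s)$ to within $\varepsilon$.
- **Signed steps (Theorem 4.1 and Corollary 4.2).** Under the analyticity and convexity assumptions of Section 4.1, stratified descent needs only $O(q\kappa\log^{407}(\kappa/\varepsilon))$ sub-epochs, where $\kappa$ is a condition number. The same holds for Kaczmarz's method on full-rank inconsistent systems.
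- **Nonnegative steps (Theorem 5.1).** On one fixed least-squares problem, the error after $R$ sub-epochs with nonnegative stable steps is $\Omega(R^{-2})$, however many steps each sub-epoch takes.

The sign of the step size thus separates polynomial from polylogarithmic job complexity. A logarithmic number of rounds is necessary in high dimension even for gradient methods with unrestricted memory [19].

## 2. BACKGROUND

We first describe the optimization framework and then the algebraic objects used to construct schedules.

### 2.1 A Framework for Stratified Descent

The loss is $L=L^1+\cdots+L^q$, where $L^s$ is the loss of stratum $s$ and any stratum weights are absorbed into $L^s$. A sub-epoch selects a stratum $s$, a step size $\alpha$ and a number $T$, and performs $T$ updates

$$x\leftarrow x-\alpha\nabla L^s(x).$$

Only $x$ is carried from one sub-epoch to the next. If the terms of $L^s$ involve disjoint variables, one such update amounts to processing each term once. Random sampling within a stratum is discussed in Section 4.3.

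With $\alpha=t/T$ and $T$ large, a sub-epoch approximates the flow of $-\nabla L^s$ for time $t$. We allow $t$ to have either sign.

### 2.2 Integrators and Words

Let $\mathcal B$ be a complex Banach algebra whose unit has norm 1, such as the matrices of a given size with an operator norm. An *integrator* is a $\mathcal B$-valued function $S$, holomorphic near the closed unit disc, with

$$S(0)=1,\qquad \|S(z)-1\|\le\tfrac12\quad(|z|\le1).$$

Its *generator* is $Z=S'(0)$. A *word* of length $\ell$ is a product $\prod_{j=1}^{\ell}S(z_j)^{\pm1}$. The Schwarz lemma gives $\|Z\|\le\frac12$ and $\|S(z)^{\pm1}-1\|\le|z|$. Hence, when all $|z_j|\le1$,

$$\Big\|\prod_jS(z_j)^{\pm1}-1\Big\|\le\exp\Big(\sum_j|z_j|\Big)-1.\tag{1}$$

Throughout, $O(r^k)$ refers to Taylor series at $r=0$. We need one formula of fixed order, obtained by the triple-jump construction [14, 15]. Suppose that $F(r)=e^{rZ}+Er^k+O(r^{k+1})$ with $k\ge2$, and put $a=1/(2-2^{1/k})$ and $b=2^{1/k}a$. Since $2a-b=1$ and $2a^k=b^k$,

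$$F(ar)F(br)^{-1}F(ar)=e^{rZ}+O(r^{k+1}).$$

Starting from $S$ and applying this for $k=2,\dots,15$ yields a word

$$F(r)=\prod_{j=1}^{\ell_0}S(a_jr)^{\pm1}=e^{rZ}+O(r^{16}),\qquad \ell_0=3^{14},$$

where the $a_j$ are absolute real constants. Set $N_0=1+\ell_0$ and $h_0=\max(1,\max_j|a_j|)$.

## 3. COMPUTING THE STEP SIZES

### 3.1 Formulation as a Composition Problem

A *sweep* with parameter $t$ is one of the products $e^{tH_1}\cdots e^{tH_q}$ and $e^{tH_q}\cdots e^{tH_1}$.

**THEOREM 3.1.** *There is an absolute constant $C_1\ge1$ with the following property. For every integer $p\ge2$ there is a list of $J(p)=\lceil C_1p^{203}\rceil$ sweep directions and parameters in $[-1,1]$ such that, for every $q$, every $\mathcal B$, and all $H_1,\dots,H_q\in\mathcal B$ with $\sum_s\|H_s\|\le1$, the product $\Pi$ of these sweeps satisfies*

$$\big\|\Pi-e^{H_1+\cdots+H_q}\big\|\le2^{-p}.$$

We prove a version for arbitrary integrators, because the construction will be applied recursively to integrators that it has itself produced. Put $C=30N_0h_0$.

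**THEOREM 3.2.** *Let $n\ge1$ be real and let $0<\delta\le(Cn)^{-126}$. There is a word $W$ of length at most $N_0n^{77}$, whose arguments lie in $[-1,1]$ and whose arguments and exponents depend only on $n$ and $\delta$, such that for every integrator*

$$\|W-e^{\delta Z}\|\le n\delta^n.$$

To deduce Theorem 3.1, take $S(z)=e^{zH_1/3}\cdots e^{zH_q/3}$. This is an integrator because $e^{1/3}-1<\frac12$. Its generator is $Z=\frac13\sum_sH_s$, and for real $z$ both $S(z)$ and $S(z)^{-1}$ are sweeps. Apply Theorem 3.2 with $n=p$ and $\delta=3/M$, where $M=\lceil3(Cp)^{126}\rceil$. Then $Mp\delta^p=3p\delta^{p-1}\le2^{-p}/4$, and telescoping gives

$$\|W^M-e^{3Z}\|\le e^{1+Mp\delta^p}Mp\delta^p\le2^{-p}.$$

The word $W^M$ consists of $O(p^{203})$ sweeps, and we pad it with sweeps of parameter zero.

The idea behind Theorem 3.2 is to factor the error of $F$ as $e^{V_1}e^{V_2}\cdots$, in the spirit of the Zassenhaus expansion [20], with $V_i$ removing all degrees from $m_i$ up to $m_i^2$. Extrapolation expresses $V_i$ as a linear combination of derivatives of words. By evaluating these words at steps much *larger* than $\delta$, we make the weights in the combination tiny. A linear combination with tiny weights is the generator of a new integrator, run for a tiny time, so $e^{V_i}$ can be approximated by a recursive call of lower order. Recursive error correction also underlies the Solovay–Kitaev algorithm [21], whose cost depends on the dimension.

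### 3.2 Extrapolation Weights

Part (a) below is a crude form of the well-conditioned Richardson extrapolation of [18].

**LEMMA 3.3.** *Let $m\ge16$ be an integer and let $K\ge m^4$.*

*(a) There are at most $2m^2$ positive integers $\nu\le16m^8$ and real weights $\lambda_\nu$ with $\sum|\lambda_\nu|\le2$ such that $\sum_\nu\lambda_\nu P(1/\nu)=P(0)$ for every polynomial $P$ of degree less than $m^2$.*

*(b) There are at most $2m^2$ points $x\in[-K,K]$ and real weights $w_x$ with $\sum|w_x|\le(m^4/K)^m$ such that $\sum_xw_xx^d=1/d$ for $m\le d<m^2$.*

*(c) The numbers $c_k=(-1)^{k-1}\binom mk/k$, $1\le k\le m$, satisfy $\sum|c_k|\le2^m$, $\sum_kc_kk=1$, and $\sum_kc_kk^j=0$ for $2\le j\le m$.*

*Proof.* Consider the real polynomials of degree less than $m^2$. Suppose that a linear functional on this space is bounded by $c\max_E|P|$, where $E$ is compact. By separation, it lies in $c$ times the convex hull of the signed evaluations at points of $E$. By Carathéodory's theorem, it is a combination of at most $m^2+1$ evaluations with total absolute weight at most $c$. We also use Markov's inequality: on an interval of length $l$, $\|P'\|_\infty\le2m^4l^{-1}\|P\|_\infty$.

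For (a), put $\nu_0=4m^4$ and $E=\{1/\nu:\nu_0\le\nu\le\nu_0^2\}$. Every point of $[0,1/\nu_0]$ is within $\nu_0^{-2}$ of $E$. On this interval, Markov's inequality gives $\|P\|_\infty\le\max_E|P|+\frac12\|P\|_\infty$. Thus $|P(0)|\le2\max_E|P|$.

For (b), write $P=\sum p_dx^d$. Repeated use of Markov's inequality on $[-K,K]$ gives $|p_d|\le(m^4/K)^d\|P\|_\infty/d!$. The functional $P\mapsto\sum_{d\ge m}p_d/d$ therefore has norm at most $(m^4/K)^m$.

Part (c) follows because the $m$th finite difference of $k^{j-1}$ vanishes for $1\le j\le m$. ∎

### 3.3 Factoring the Error

Fix $0<\delta<1$ and define, for $i\ge1$,

$$m_0=4,\qquad m_i=m_{i-1}^2,\qquad \eta_i=\delta^{m_{i-1}},\qquad h_i=8m_i^4\,\delta^{-1/m_{i-1}}h_{i-1}.$$

Note that $\prod_{j=1}^im_j\le m_i^2$ and $\sum_{j\ge0}1/m_j<\frac13$. Consequently

$$h_i\le h_0\,m_i^{10}\,\delta^{-1/3}.\tag{2}$$

**LEMMA 3.4.** *There are words*

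$$Y_i(r,\theta)=\prod_{j=1}^{\ell_i}S\big(a_{ij}(\theta)\,r\big)^{\pm1},\qquad i\ge1,$$

*in which the $a_{ij}$ are affine functions with real coefficients, chosen independently of $S$, such that the following holds. Put*

$$V_i(r)=\partial_\theta Y_i(r,0),\qquad X_1(r)=F(r)^{-1}e^{rZ},\qquad X_{i+1}(r)=e^{-V_i(r)}X_i(r).$$

*Then:*

*(i) $Y_i(r,0)=1$;*

*(ii) $X_{i+1}(r)=1+O(r^{m_{i+1}})$;*

*(iii) $|a_{ij}(\theta)|\le h_i$ for all complex $\theta$ with $|\theta|\le1/\eta_i$;*

*(iv) $N_i:=1+\ell_0+\cdots+\ell_i\le N_0m_i^{32}$.*

*Proof.* Suppose that $Y_1,\dots,Y_{i-1}$ have been constructed, and write $m=m_i$ and $X=X_i$. Then $X=1+O(r^m)$, by (ii) or, when $i=1$, by the choice of $F$. Let $\Omega=\log X=O(r^m)$. Take the weights of Lemma 3.3 with $K=4m^4\delta^{-1/m_{i-1}}$. For an invertible series $U(r)$, write

$$\mathcal DU(r)=r\,U(r)^{-1}U'(r).$$

*Step 1: the logarithm as a linear combination.* The formula for the derivative of the exponential gives

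$$\mathcal D(X^k)=\sum_{j\ge1}\frac{k^j}{j!}(-\operatorname{ad}\Omega)^{j-1}(r\Omega').$$

The $j$th term is $O(r^{jm})$. By Lemma 3.3(c), $\sum_kc_k\mathcal D(X^k)=r\Omega'+O(r^{m^2})$. The operator $r\,d/dr$ multiplies the coefficient of $r^d$ by $d$, and Lemma 3.3(b) undoes this. Therefore

$$\sum_{x,k}w_xc_k\,\mathcal D(X^k)(xr)=\Omega(r)+O(r^{m^2}).\tag{3}$$

*Step 2: replacing $X$ by words.* For a positive integer $\nu$, define the word

$$X^{(\nu)}(r)=Y_{i-1}(r,1/\nu)^{-\nu}\cdots Y_1(r,1/\nu)^{-\nu}\,F(r)^{-1}S(r/\nu)^\nu.$$

It has length at most $\nu N_{i-1}$, and its arguments are real multiples of $r$ by factors of modulus at most $h_{i-1}$.

Call a formal series in $r$ *admissible* if, for each $d$, the coefficient of $r^d$ is a polynomial in $\theta$ of degree at most $d$. Admissibility is preserved by sums, products and $r\,d/dr$. It is also preserved by inverses and logarithms of series with constant term 1, and by exponentials of series with constant term 0.

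Each of $Y_1,\dots,Y_{i-1}$ and $S(\theta r)$ is an admissible series $U$ with constant term 1 and $U(r,0)=1$. For such a series, $\exp(\theta^{-1}\log U)$ is admissible. It equals $U(r,1/\nu)^\nu$ at $\theta=1/\nu$, and it equals $\exp(\partial_\theta U(r,0))$ at $\theta=0$. Hence a single admissible series specializes to $X^{(\nu)}$ at every $\theta=1/\nu$ and to $X$ at $\theta=0$. Applying Lemma 3.3(a) to each coefficient of degree less than $m^2$ gives

$$\sum_\nu\lambda_\nu\,\mathcal D\big((X^{(\nu)})^k\big)=\mathcal D(X^k)+O(r^{m^2}).\tag{4}$$

*Step 3: the new word.* Put $U_{\nu k}=(X^{(\nu)})^k$ and $u_{\nu xk}=\lambda_\nu w_xc_k$. With the factors in any fixed order, define

$$Y_i(r,\theta)=\prod_{\nu,x,k}U_{\nu k}(xr)^{-1}\,U_{\nu k}\big((1+u_{\nu xk}\theta)\,xr\big).$$

Each factor equals 1 at $\theta=0$, which proves (i). Differentiating there and using (3) and (4),

$$V_i(r)=\sum_{\nu,x,k}u_{\nu xk}\,\mathcal DU_{\nu k}(xr)=\Omega(r)+O(r^{m^2}).$$

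Thus $e^{-V_i}X=1+O(r^{m^2})$, which is (ii).

By the choice of $K$,

$$|u_{\nu xk}|\le2\cdot2^m(m^4/K)^m\le\delta^{m/m_{i-1}}=\eta_i.$$

For $|\theta|\le1/\eta_i$, the new multipliers of $r$ are therefore bounded by $2Kh_{i-1}=h_i$. This proves (iii).

There are at most $4m^5$ triples $(\nu,x,k)$, and each contributes a word of length at most $2m\cdot16m^8N_{i-1}$. Hence $N_i\le129m^{14}N_{i-1}\le m_i^{16}N_{i-1}$, and (iv) follows. ∎

The words $X^{(\nu)}$ use the simple approximations $Y_j(r,1/\nu)^\nu$ of the earlier exponentials, not their accurate recursive implementations. Together with the squaring of $m_i$, this keeps $N_i$ polynomial in $m_i$.

### 3.4 The Recursive Algorithm

*Proof of Theorem 3.2.* We use induction on $\lceil n\rceil$. Let $I\ge0$ be the least integer with $m_{I+1}\ge3n$. If $I\ge1$, then $m_I<3n$. The hypothesis on $\delta$ implies $10N_0h_0(3n)^{42}\le\delta^{-1/3}$. By (2) and Lemma 3.4(iv), whether or not $I=0$,

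$$N_Ih_I\le\tfrac1{10}\delta^{-2/3}.\tag{5}$$

*The remainder.* Let $|r|\le\delta^{2/3}$, $1\le i\le I$ and $|\theta|\le1/\eta_i$. By (1) and (5),

$$\|Y_i(r,\theta)-1\|\le2\ell_ih_I|r|\le\tfrac15.\tag{6}$$

Cauchy's estimate in $\theta$ gives $\|V_i(r)\|\le2\ell_ih_I|r|$. It follows that $X_{I+1}$ is holomorphic on this disc in $r$, with

$$\|X_{I+1}(r)-1\|\le\exp(2N_Ih_I|r|)-1<\tfrac14.$$

Since $X_{I+1}-1$ vanishes to order at least $m_{I+1}\ge3n$, the Schwarz lemma gives

$$\|X_{I+1}(\delta)-1\|\le\tfrac14(\delta^{1/3})^{3n}=\tfrac14\delta^n.\tag{7}$$

By the definition of the $X_i$,

$$e^{\delta Z}=F(\delta)\,e^{V_1(\delta)}\cdots e^{V_I(\delta)}\,X_{I+1}(\delta).\tag{8}$$

*The recursive calls.* If $I=0$, no calls are needed. Otherwise $n>16/3$. For $1\le i\le I$, put

$$S_i(z)=Y_i(\delta,z/\eta_i).$$

By (6) and Lemma 3.4(i), $S_i$ is an integrator, and $V_i(\delta)=\eta_iS_i'(0)$. For $z\in[-1,1]$, both $S_i(z)$ and its inverse are words in $S$ of length $\ell_i$, with real arguments of modulus at most $h_I\delta\le1$.

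Set $n_i=n/m_{i-1}$. Since $4\le m_{i-1}<\sqrt{3n}$, we have $1\le n_i\le n/4$. Also $\eta_i\le\delta\le(Cn_i)^{-126}$. The induction hypothesis, applied to $S_i$ with parameters $n_i$ and $\eta_i$, gives a word $W_i$ in $S_i$ of length at most $N_0n_i^{77}$ such that

$$\|W_i-e^{V_i(\delta)}\|\le n_i\eta_i^{n_i}=n_i\delta^n.$$

Define $W=F(\delta)W_1\cdots W_I$. When expanded as a word in $S$, it has arguments in $[-1,1]$, and its arguments and exponents depend only on $n$ and $\delta$.

*The error.* Both $\|W_i\|$ and $\|e^{V_i(\delta)}\|$ are at most $\exp(\eta_i+n_i\delta^n)$, and $\|F(\delta)\|\le e^{1/10}$. The product of these bounds over all factors is less than 2. Telescoping in (8) and using (7),

$$\|W-e^{\delta Z}\|\le2\Big(\frac14+\sum_{i=1}^In_i\Big)\delta^n.$$

For $I=0$ this is $\delta^n/2$. For $I\ge1$ it is at most $(\frac12+\frac{2n}3)\delta^n$. In both cases it is at most $n\delta^n$.

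*The length.* For $I=0$ the length is $\ell_0\le N_0n^{77}$. For $I\ge1$, use $\ell_i\le N_0m_{i-1}^{64}$ to bound the length by

$$\ell_0+\sum_{i=1}^I\ell_iN_0n_i^{77}\le N_0+N_0n^{77}\cdot N_0\sum_{j\ge0}m_j^{-13}.$$

Since $N_0=3^{14}+1$ and $m_0=4$, we have $N_0\sum_jm_j^{-13}<\frac12$. The length is therefore at most $N_0n^{77}$. ∎

## 4. DESCENT IN MAPREDUCE

We now turn the product formula into a schedule of sub-epochs.

### 4.1 Analytic Losses

Let $B\subset\mathbb R^d$ be the closed Euclidean ball of radius $2D$ about $x^*$, and let $0<\rho\le D$. We make two assumptions.

- **(A1)** Each $\nabla L^s$ extends holomorphically to the points of $\mathbb C^d$ at distance less than $\rho$ from $B$, and has norm at most $G_s>0$ there.
- **(A2)** For some $\mu>0$, we have $\langle\nabla L(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ on $B$.

Assumption (A2) holds if $L$ is $\mu$-strongly convex with minimizer $x^*$. The individual strata need not be convex, and their gradients need not vanish at $x^*$. Full-rank least squares and ridge-regularized logistic regression satisfy both assumptions for suitable constants. Put $G=\sum_sG_s$ and $\kappa=G/(\mu\rho)$. Assumption (A2) implies $\kappa\ge2$.

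**THEOREM 4.1.** *Assume (A1) and (A2), and let $0<\varepsilon\le1$. There is a schedule with real step sizes, depending only on $q,G,\rho,\mu$ and $\varepsilon$, that takes every starting point with $\|x_0-x^*\|\le D$ to a point with $\|x-x^*\|\le\varepsilon D$. It has*

$$O\big(q\kappa\log^{407}(\kappa/\varepsilon)\big)$$

*sub-epochs, each with a constant step size and $O((\kappa/\varepsilon)\log^{203}(\kappa/\varepsilon))$ steps. The implied constants are absolute.*

*Proof.* Let $p\ge2$ be the least integer with $32\kappa J(p)2^{-p}\le\varepsilon$. Then $p=O(\log(\kappa/\varepsilon))$ and $2^p=O((\kappa/\varepsilon)\log^{203}(\kappa/\varepsilon))$. Write $J=J(p)$, $v_s=-\nabla L^s$ and $\tau_0=\rho/(2GJ)$.

*Composing flows.* Read the product $\Pi$ of Theorem 3.1 from left to right. For each factor $e^{tH_s}$, follow the flow of $v_s$ for time $\tau t$. Call the resulting map $\Phi_\tau$, and let $\Psi_\tau$ be the flow of $-\nabla L$.

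Fix $x\in B$. For complex $|\tau|<2\tau_0$, either trajectory has total length at most $|\tau|JG<\rho$. Thus $\Phi_\tau(x)$ and $\Psi_\tau(x)$ are holomorphic in $\tau$ on this disc and lie within $\rho$ of $x$.

Apply Theorem 3.1 in the algebra of series $\sum_uc_uH_{u_1}\cdots H_{u_k}$ in noncommuting letters, where $u=(u_1,\dots,u_k)$ ranges over finite sequences of strata. Give this algebra the norm $\sum_u|c_u|\prod_j(G_{u_j}/G)$, so that $\sum_s\|H_s\|=1$. Let $c_u$ now denote the coefficients of $\Pi-\exp(\sum_sH_s)$, a series of norm at most $2^{-p}$ with no constant term.

Write $\partial_sg=g'v_s$. By the Lie-series expansion of a composition of flows [22, Sec. III.5], the coefficient of $\tau^k$ in $\Phi_\tau(x)-\Psi_\tau(x)$ is

$$\sum_{|u|=k}c_u\,(\partial_{u_1}\cdots\partial_{u_k}\mathrm{id})(x).$$

Start from the function $z\mapsto z-x$, which is bounded by $\rho$ on the complex ball of radius $\rho$ about $x$. Apply Cauchy's estimate $k$ times, reducing the radius by $\rho/k$ each time. This gives

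$$\|(\partial_{u_1}\cdots\partial_{u_k}\mathrm{id})(x)\|\le\rho\prod_{j=1}^k(kG_{u_j}/\rho).$$

For $k\le p$ we have $k\tau_0G/\rho=k/(2J)\le1$. At $\tau=\tau_0$, the degrees $k\le p$ therefore contribute at most $\rho2^{-p}$ in total. By Cauchy's estimate on $|\tau|<2\tau_0$, the degrees above $p$ contribute at most $\rho2^{-p}$ for each of the two maps. Hence

$$\|\Phi_{\tau_0}(x)-\Psi_{\tau_0}(x)\|\le3\rho2^{-p}.\tag{9}$$

*Discretizing.* Replace each flow in $\Phi_{\tau_0}$ by a sub-epoch of $T=2^p$ equal steps with the same total signed time. Call these $qJ$ sub-epochs a *pass*. The exact and discrete paths both stay within $\rho/2$ of $x$, where $v_s$ has Lipschitz constant $2G_s/\rho$.

A step of size $\alpha$ on stratum $s$ has local error at most $\alpha^2G_s^2/\rho$, and it amplifies earlier errors by at most $\exp(2|\alpha|G_s/\rho)$. The numbers $|\alpha|G_s$ are each at most $\rho/(2T)$, and their sum over a pass is at most $\rho/2$. The discretization error of a pass is thus at most $e\rho/(4T)\le\rho2^{-p}$.

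*Iterating.* By (A2), $\Psi_{\tau_0}$ multiplies the distance to $x^*$ by at most $e^{-\mu\tau_0}$, and $\mu\tau_0=1/(2\kappa J)$. Together with (9), this shows that a pass maps $x\in B$ to a point $x^+$ with

$$\|x^+-x^*\|\le e^{-1/(2\kappa J)}\|x-x^*\|+4\rho2^{-p}.$$

Summing the geometric series, the distance after $j$ passes is at most

$$e^{-j/(2\kappa J)}D+16\kappa J\rho2^{-p}\le e^{-j/(2\kappa J)}D+\varepsilon D/2.$$

In particular, every pass starts in $B$. Taking $j=\lceil2\kappa J\log(2/\varepsilon)\rceil$ completes the proof. ∎

### 4.2 Sparse Least Squares

For the strata used in [2], the many local steps collapse into one. Consider $\min_x\|Ax-b\|^2$, where $A$ has full column rank and nonzero rows $a_i^{\mathsf T}$. The system need not be consistent. Partition the rows into $q$ strata so that the rows within each stratum are orthogonal. Disjoint supports suffice, so three strata are enough for a tridiagonal matrix. An arbitrary matrix can be handled with one row per stratum.

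**COROLLARY 4.2.** *Let $x^*$ be the least-squares solution, let $0<\varepsilon\le1$, and put*

$$\kappa=4q\,\mathrm{cond}(A)^2,\qquad D=\max\{\|x_0-x^*\|,\ \|Ax^*-b\|/\|A\|\}.$$

*There is a schedule of $O(q\kappa\log^{407}(\kappa/\varepsilon))$ sub-epochs, each performing one Kaczmarz update*

$$x\leftarrow x-\omega\,\frac{a_i^{\mathsf T}x-b_i}{\|a_i\|^2}\,a_i$$

*per row of its stratum, that reaches $\|x-x^*\|\le\varepsilon D$. The relaxation parameters lie in $(-1,1)$ and depend only on $q$, $\varepsilon$, the row norms and the extreme singular values of $A$.*

*Proof.* Let $L^s$ be half the sum of squared residuals in stratum $s$. We may assume $D>0$. Assumptions (A1) and (A2) hold with $\rho=D$, $G_s=4\|A\|^2D$ and $\mu=\sigma_{\min}(A)^2$.

By orthogonality, the flow of $-\nabla L^s$ for time $t$ multiplies the $i$th residual of that stratum by $e^{-t\|a_i\|^2}$. It is therefore exactly the displayed update, applied to each row with $\omega=1-e^{-t\|a_i\|^2}$. The proof of Theorem 4.1 applies without the discretization step. Its times satisfy $|t|\le\tau_0=1/(8qJ\|A\|^2)$, so $|\omega|<1$, and they do not depend on $D$. ∎

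Each of these sub-epochs uses the same data access and communication as an ordinary DSGD job.

### 4.3 Other Practical Considerations

Suppose that each step uses an unbiased gradient estimate from one independently sampled term of its stratum, and that the terms are twice continuously differentiable. As the number of steps grows with the total signed time fixed, each sub-epoch converges in probability to the same flow, by the standard ODE limit [23]. Thus the number of sub-epochs in Theorem 4.1 also gives error $2\varepsilon D$ with any prescribed probability below one, provided that the sub-epochs are long enough.

The schedule does not rely on large excursions: the iterate moves a total distance of at most $\rho/2$ during a pass. Its constants, however, are far too large for direct use.

Theorem 3.1 also applies outside optimization. Let $H_1,\dots,H_q$ be Hermitian with $\sum_s\|H_s\|\le1$, and let $t\ge1$ and $\varepsilon\le\frac12$. Divide $t$ into $\lceil t\rceil$ equal parts and apply the theorem to each. Errors of unitary factors add, so $\exp(-it\sum_sH_s)$ is approximated to within $\varepsilon$ by $O(qt\log^{203}(t/\varepsilon))$ evolutions under the individual $H_s$. This is a deterministic quantum simulation with polylogarithmic dependence on precision and no ancillary qubits.

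## 5. COMPARISON WITH NONNEGATIVE STEP SIZES

We finish by showing that conventional step sizes cannot achieve the same result. The bound is an analogue, for the location of the minimizer, of the second-order barrier for positive splitting methods [13, 14]. Its proof uses a quadratic obstruction of the kind familiar in control theory [24].

Let $x=(u,v,w)$, and index two strata by $\sigma=\pm1$:

$$L^\sigma(x)=\tfrac18u^2+\tfrac12v^2+\tfrac\sigma4u(1+v)+2w^2.$$

Both Hessians have eigenvalues in $[\frac18,4]$, so this is a least-squares problem up to an additive constant. Its solution is $x^*=0$. A gradient step is nonexpansive exactly when its size lies in $[0,\frac12]$.

**THEOREM 5.1.** *There is an absolute constant $c>0$ such that, starting from $(1,0,0)$, any $R\ge1$ sub-epochs with step sizes in $[0,\frac12]$ end at a point with $\|x-x^*\|\ge cR^{-2}$. The strata, the numbers of steps and the individual step sizes may all be chosen adaptively.*

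*Proof.* A step of size $\alpha$ replaces $(u,v)$ by $(u-\alpha f,\,v-\alpha g)$, where

$$f=\tfrac14u+\tfrac\sigma4(1+v),\qquad g=v+\tfrac\sigma4u.$$

Put $P=u^2-2v-v^2$ and $Q=\frac12u^2+v^2$. Direct expansion gives

$$P^+=(1-\alpha)P+\alpha Q+\alpha^2(f^2-g^2).$$

Since $g^2\le\frac98Q$ and $\alpha\le\frac12$,

$$P^+\ge(1-\alpha)P+\Delta,\qquad \Delta:=\tfrac15\alpha(u^2+v^2)+\alpha^2f^2.\tag{10}$$

Initially $P=1$, so $P$ is always nonnegative. Call the sum of the sizes of a set of steps its *mass*, and note that $1-\alpha\ge4^{-\alpha}$ on $[0,\frac12]$. If the whole run has mass less than 1, its final value of $P$ is at least $\frac14$. Otherwise, consider the shortest final stretch of mass at least 1. Its mass is at most $\frac32$, so (10) gives $P_{\rm final}\ge\Sigma/8$, where $\Sigma$ is the sum of $\Delta$ over the stretch.

Set $\lambda=1/(64R)$. Call a step *cheap* if $\alpha<\lambda$ and it starts with $|u|,|v|\le\lambda$. Whenever $|u|,|v|\le\lambda$, we have $\frac18\le\sigma f\le\frac12$. Hence every step that is not cheap has $\Delta\ge\alpha\lambda^2/5$, and such steps have total mass at most $5\Sigma/\lambda^2$ in the stretch.

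To bound the cheap steps, follow the quantity $-\sigma u$, clipped to $[-2\lambda,2\lambda]$, through each sub-epoch. A cheap step raises it by at least $\alpha/8$. A step can lower it only if $\sigma f<0$. In that case $|u|+|v|\ge1$, and the decrease is at most

$$\alpha|f|\le\tfrac14\alpha(|u|+|v|)\le\tfrac12\alpha(u^2+v^2)\le\tfrac52\Delta.$$

The net increase within any sub-epoch is at most $4\lambda$. The cheap steps in the stretch therefore have mass at most $8(4\lambda R+\frac52\Sigma)=\frac12+20\Sigma$.

Adding the two bounds gives $1\le\frac12+20\Sigma+5\Sigma/\lambda^2$, so $\Sigma\ge\lambda^2/12$. In either case $P_{\rm final}\ge\lambda^2/96$. Finally, $P\le3\|x\|$ whenever $\|x\|\le1$, which proves the theorem. ∎

This problem satisfies (A1) and (A2). Reaching error $\varepsilon$ therefore takes $\Omega(\varepsilon^{-1/2})$ sub-epochs with nonnegative stable steps, and only $\mathrm{polylog}(1/\varepsilon)$ sub-epochs with signed steps.

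## 6. CONCLUSIONS

For analytic, strongly convex problems, disagreement among strata does not force stratified descent to use polynomially many jobs or additional state. Signed step sizes give a polylogarithmic number of sub-epochs, while nonnegative stable steps cannot. The underlying result is a dimension-independent product formula of polylogarithmic length.

We have not optimized the exponents, and we do not know whether $O(\log(1/\varepsilon))$ sub-epochs suffice. Other open questions are whether the linear dependence on $\kappa$ can be improved at the same time, and what the optimal job complexity is for losses of finite smoothness.
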